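# Mean-square error bounds for state dimension reduction of recurrent equilibrium networks with a certified incremental gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a recurrent equilibrium network (REN) can be reduced by making the $h_2$-error of its linear time-invariant (LTI) block small, but it has been open how this error affects the output of the nonlinear network. This article answers the question for RENs with a certified incremental $\ell_2$-gain and stationary inputs that satisfy a Poincaré inequality, such as Gaussian white noise. After a bias correction, the root-mean-square output error is bounded by a truncated $h_2$-norm of the LTI error. The constant depends only on the gain, the noise level, and the margins of the two certificates. For every error system of peak gain at most $1/2$, ReLU networks of suitable size attain the bound up to an absolute factor. It is also shown that any stable reduced LTI block can be certified without increasing its order, at an explicit cost. Together, these results give a certified reduced REN whose output error is controlled by the first discarded Hankel singular value, with a logarithmic dependence on the number of neurons.

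## I. INTRODUCTION

Recurrent equilibrium networks [2] are feedback interconnections of an LTI block and static activation functions, trained together with a certificate of contraction and robustness. Shakib [1] showed that this certificate defines a projection that lowers the state dimension and preserves both properties. The remaining freedom is used in [1] to reduce the $h_2$-error of the LTI block. In white-noise experiments, a small $h_2$-error tends to produce a small output error. The analysis of this relation was left open.

The closest earlier bounds concern Lur'e-type systems [3], [4]. They treat the LTI error as a disturbance in the loop, as is done here, and estimate it by its peak gain. Balanced truncation then gives a bound proportional to the *sum* of the discarded Hankel singular values [5]. These bounds do not explain the role of the $h_2$-norm. That norm measures the response to white noise, whereas the LTI block is driven by neuron outputs, which are neither white nor Gaussian.

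The first contribution removes this obstacle. The certificate limits both the height and the total mass of the power spectrum of the neuron outputs. These two limits define a norm, never larger than the $h_2$-norm, that bounds the output error. A frequency-mixing construction shows that no essentially smaller norm does so uniformly in the size of the network.

The second contribution makes this norm small while keeping the certificate. An unconstrained reduced model is repaired by the convex program used in passivity enforcement [6], [7], and the cost of the repair is bounded a priori. In comparison, the passivity-preserving $H_2$ bound of [8] is a posteriori and involves the error of a spectral factor. The proof uses duality and analytic cut-off functions, as in the interpolation theory of Hardy and model spaces [9], [10]. Those results allow a peak bound to grow by a constant factor, which a certificate does not permit. A related square-root trade-off between $L_2$ and $L_\infty$ bounds is known for the Nehari problem [11].

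For a certified incremental gain and the noise inputs of Assumption 2, the contributions are:

- **Output error bound:** an upper bound in terms of the LTI error (Theorem 1) and a matching converse (Theorem 2).
- **Certification at the same order:** a bound on the cost of restoring the certificate, with the optimal power of its condition number (Theorem 3).
- **A priori guarantee:** a certified reduced REN whose error bound contains a single Hankel singular value (Theorem 4).

Section II recalls RENs and Section III presents the results. Section IV gives two examples on sharpness, and Section V concludes. The longer proofs are in the appendices.

**Notation:** Transfer functions are written in $\zeta=1/z$, so stable ones are analytic on the closed unit disk. They have real Fourier coefficients. The symbol $\int$ denotes the mean over the unit circle, and $\langle X,Y\rangle=\int\operatorname{tr}X^*Y$. For matrices, $|X|=(X^*X)^{1/2}$ and $\|X\|_k=(\int\operatorname{tr}|X|^k)^{1/k}$. Thus $\|\cdot\|_2$ is the $h_2$-norm and $\|\cdot\|_\infty$ is the peak gain. The Hardy spaces are $\mathcal H_2$ and $\mathcal H_\infty$. The positive and negative parts of a Hermitian matrix are $X_\pm\succeq0$. For vectors, $|\cdot|$ is the Euclidean norm, and for sequences, $\|\cdot\|$ is the $\ell_2$-norm.

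## II. RECURRENT EQUILIBRIUM NETWORKS

### A. Model class

A REN with $n$ states, $q$ neurons, $m$ inputs, and $p$ outputs is given by

$$
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
=\begin{bmatrix}A&B\\ C&D\end{bmatrix}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}+\beta,
\qquad w_t=\sigma(v_t). \tag{1}
$$

Its LTI block maps $\xi=(w,u)$ to $(v,y)$.

**Assumption 1.** The activation $\sigma$ acts element-wise and its difference quotients lie in $[0,1]$.

### B. Certificates and their margins

The REN is called *certified* with gain $\gamma$ and positive diagonal multiplier $\Lambda$ if there is a $P\succ0$ such that

$$
x^\top Px-x_+^\top Px_+-2w^\top\Lambda(v-w)+\gamma|u|^2-\gamma^{-1}|y|^2>0 \tag{2}
$$

for all nonzero $(x,w,u)$, where $(x_+,v,y)$ is given by the linear part of (1). This is the robustness condition of [1], [2] for $(Q,S,R)=(-I/\gamma,0,\gamma I)$ and $\bar\alpha=1$. It implies well-posedness, contraction in the metric $P$, and an incremental $\ell_2$-gain of at most $\gamma$ [2, Theorem 1].

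**Remark 1.** Any triple $(Q,S,R)$ with $Q\prec0$ reduces to this case by completing the square and changing the input and output variables. By a Schur complement, a contraction certificate gives (2) for all large $\gamma$.

From here on, signals are normalized: $(v,w,u,y)$ stands for $(\Lambda^{1/2}v,\Lambda^{1/2}w,\gamma^{1/2}u,\gamma^{-1/2}y)$. Differences of solutions still satisfy $\Delta w^\top(\Delta v-\Delta w)\ge0$. Let $H$ be the transfer function of the normalized LTI block.

For a matrix $X$ of the size of $H$, define the Hermitian matrix $\mathcal L(X)$ by

$$
\psi^*\mathcal L(X)\psi=|y|^2+2|w|^2+|u|^2-2\operatorname{Re}\,(w,y)^*X\xi,\qquad \psi=(y,w,u).
$$

If $(v,y)=X\xi+e$, then

$$
\psi^*\mathcal L(X)\psi=|u|^2-|y|^2-2\operatorname{Re}\,w^*(v-w)+2\operatorname{Re}\,(w,y)^*e. \tag{3}
$$

**Lemma 1.** Condition (2) holds for some $P\succ0$ if and only if $A$ is Schur stable and $\mathcal L(H)\succ0$ on the unit circle.

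*Proof.* Minimizing $\psi^*\mathcal L(H)\psi$ over $y$ gives (3) with $e=0$. The claim is therefore the strict Kalman–Yakubovich–Popov (KYP) lemma [12]. Since (2) implies $P-A^\top PA\succ0$, stability of $A$ is equivalent to $P\succ0$. ∎

The *margin* $s>0$ and the *condition number* $\kappa\ge1$ are the best constants in

$$
sI\preceq\mathcal L(H(\zeta))\preceq\kappa sI,\qquad|\zeta|=1.
$$

### C. Noise-driven RENs

**Assumption 2.** In the original units, the input is stationary and $\operatorname{Var}\phi(u_1,\dots,u_T)\le\nu^2$ for every $T$ and every real 1-Lipschitz function $\phi$.

This follows from a Poincaré inequality [13]. It holds for stationary Gaussian inputs with any mean and spectral density at most $\nu^2I$. By tensorization, it also holds for independent samples from any law with Poincaré constant $\nu^2$.

The $(w,w)$ block of (2) and Assumption 1 show that $w$ is a Lipschitz function of $(x,u)$. By contraction, the solution started from zero at time $-T$ converges in mean square as $T\to\infty$. The limit is jointly stationary with the input and attracts all solutions. Hence, for two certified RENs with the same input, the error

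$$
d:=\lim_{t\to\infty}\big(\gamma\,\mathbb E|y_t-\hat y_t|^2\big)^{1/2}
$$

exists and does not depend on the initial states. The factor $\gamma$ undoes the normalization, so $d$ is the root-mean-square output error in the original units.

## III. ERROR BOUNDS FOR STATE DIMENSION REDUCTION

### A. From the LTI error to the output error

**Definition 1.** For $c>0$, the *truncated $h_2$-norm* of $E$ is given by

$$
\|E\|_{(c)}^2:=\sup\Big\{\int\operatorname{tr}E\Phi E^*\ :\ 0\preceq\Phi(\zeta)\preceq I,\ \int\operatorname{tr}\Phi\le c\Big\}.
$$

To evaluate it, pool the squared singular values of $E$ over all frequencies and integrate the largest ones, up to total measure $c$. It is a norm of Ky Fan type [14], and

$$
\|E\|_{(c)}\le\min\{\|E\|_2,\ \sqrt c\,\|E\|_\infty\}. \tag{4}
$$

It equals $\|E\|_2$ if $\operatorname{rank}E\le c$ everywhere. It can be far below both terms in (4), for example when $E$ combines one narrow peak with many small channels.

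**Lemma 2.** For a certified REN under Assumptions 1 and 2, the stationary process $\xi-\mathbb E\xi$ has a spectral density $\Phi$ with

$$
\Phi\preceq\frac{\gamma\nu^2}{s}I,\qquad\int\operatorname{tr}\Phi\le\frac{m\gamma\nu^2}{s}.
$$

Moreover, $\operatorname{tr}\operatorname{Cov}(y_t)\le m\gamma\nu^2$.

*Proof.* Take two solutions with the same initial state whose inputs differ at finitely many times. Their differences are in $\ell_2$ by contraction. Parseval's identity and (3) give

$$
s\|\Delta\xi\|^2+\|\Delta y\|^2\le\|\Delta u\|^2. \tag{5}
$$

Let $(c_t)$ be finitely supported. For the solution started at time $-T$, (5) shows that $\sum_tc_t^\top\xi_t$ is a $\|c\|/\sqrt s$-Lipschitz function of finitely many normalized inputs. Its variance is therefore at most $\gamma\nu^2\|c\|^2/s$. Letting $T\to\infty$ bounds the covariance operator of the stationary process by $(\gamma\nu^2/s)I$. This proves the existence of $\Phi$ and the first bound.

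Next, start at time $0$ and apply (5) to two independent copies of $(u_0,\dots,u_{T-1})$. Taking expectations gives

$$
\sum_{t<T}\big(s\operatorname{tr}\operatorname{Cov}\xi_t+\operatorname{tr}\operatorname{Cov}y_t\big)\le T\operatorname{tr}\operatorname{Cov}u_0\le Tm\gamma\nu^2.
$$

Divide by $T$ and let $T\to\infty$. ∎

Consider a second REN with normalized block $F$. In the stationary regime, $(v,y)=H\xi+b$ and $(\hat v,\hat y)=F\hat\xi+\hat b$, where the constants $b,\hat b$ are determined by the biases. The biases of $\hat v$ and $\hat y$ can always be chosen so that

$$
\hat b=b+\big(H(1)-F(1)\big)\mathbb E\xi. \tag{6}
$$

This choice uses only the mean of $(w,u)$ in the first REN, and it does not affect the certificate.

**Theorem 1.** Let Assumptions 1 and 2 hold. Consider two RENs of any orders with the same $m,p,q,\sigma$, certified with the same $\gamma$ and $\Lambda$. Let $H,F$ be their normalized blocks and $s,\hat s$ their margins. If (6) holds, then

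$$
d\le\frac{\gamma\nu}{\sqrt{s\hat s}}\,\|H-F\|_{(m)}\le\frac{\gamma\nu}{\sqrt{s\hat s}}\,\|H-F\|_2. \tag{7}
$$

*Proof.* Let $\Delta$ denote the difference of the two stationary solutions. By (6),

$$
(\Delta v,\Delta y)=F\Delta\xi+e,\qquad e=(H-F)(\xi-\mathbb E\xi).
$$

Integrate $\mathcal L(F)\succeq\hat sI$ against the uncentered spectral measure of $\psi=(\Delta y,\Delta w,0)$. By (3) and Assumption 1,

$$
\hat s\,\mathbb E|\psi_t|^2\le-\mathbb E|\Delta y_t|^2+2\,\mathbb E|\psi_t||e_t|.
$$

Hence $\mathbb E|\Delta y_t|^2\le\mathbb E|e_t|^2/\hat s$. Lemma 2 gives

$$
\mathbb E|e_t|^2=\int\operatorname{tr}(H-F)\Phi(H-F)^*\le\frac{\gamma\nu^2}{s}\|H-F\|_{(m)}^2,
$$

and (7) follows. ∎

The projection of [1] preserves $\gamma$ and $\Lambda$. Theorem 1 therefore applies to every model it produces, once the biases are set by (6). Without (6), $e$ has a nonzero mean, which depends on the error at the single frequency $\zeta=1$ and is not controlled by the $h_2$-norm.

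The next result shows that (7) is sharp for each individual error system.

**Theorem 2.** Let $m\ge1$ and let $E$ be any stable transfer matrix with $\|E\|_\infty\le1/2$. There exist two ReLU RENs with $m$ inputs, certified with $\gamma=1$, $\Lambda=I$, and margins at least $1/2$, such that $H-F$ equals $E$ padded with zeros and

$$
d\ge\tfrac1{90}\|E\|_{(m)}
$$

for standard Gaussian white noise and every choice of the biases of the second REN.

*Proof.* See Appendix A. ∎

For these networks, (7) gives $d\le2\|E\|_{(m)}$. Thus, among bounds that depend only on the error system and hold for all $n$, $q$, and $p$, the truncated $h_2$-norm is optimal up to an absolute factor.

### B. Restoring the certificate at the same order

Let $\hat H=\hat D+\zeta\hat C(I-\zeta\hat A)^{-1}\hat B$ be any reduced model, with $\hat A$ Schur stable of order $\hat n$. It need not be certified. Keep $(\hat A,\hat C)$ and solve

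$$
\min_{B',D'}\|F-\hat H\|_2\quad\text{subject to}\quad F=D'+\zeta\hat C(I-\zeta\hat A)^{-1}B',\quad\mathcal L(F)\succeq\tfrac s2I. \tag{8}
$$

For observable $(\hat A,\hat C)$, the KYP lemma applied to the transposed system turns (8) into a semidefinite program. Its size does not depend on $n$.

**Theorem 3.** Let $H$ be the normalized block of a certified REN, and put

$$
\eta:=\Big\|\big(|H-\hat H|-\tfrac s8I\big)_+\Big\|_2 .
$$

Problem (8) has a solution $F$. It defines a REN of order $\hat n$, certified with the same $\gamma$ and $\Lambda$, and

$$
\|F-\hat H\|_2\le\sqrt{10\kappa}\;\eta. \tag{9}
$$

Consequently:

1. $\|H-F\|_2\le(1+\sqrt{10\kappa})\|H-\hat H\|_2$.
2. If $\|H-\hat H\|_{(m)}\le s\sqrt m/8$, then $\|H-F\|_{(m)}\le(1+\sqrt{10\kappa})\|H-\hat H\|_{(m)}$.

*Proof.* See Appendix B. ∎

By (9), only the part of the error that exceeds a fixed fraction of the margin has to be paid for. The constant does not depend on the order, the poles, or the number of neurons.

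### C. An algorithm with an a priori bound

Let $\mu_1\ge\mu_2\ge\dots$ be the Hankel singular values of $H$.

**Algorithm 1.** *Input:* a certified REN and an order $\hat n<n$.

1. Compute an optimal Hankel-norm approximant $\hat H$ of order at most $\hat n$ [5], with $\hat H(0)=H(0)$.
2. Solve (8) for $F$.
3. Set the biases by (6) and undo the normalization.

**Theorem 4.** Consider a certified REN under Assumptions 1 and 2. For every $\hat n<n$, there is a REN of order at most $\hat n$ with the same $q$ and $\sigma$, certified with the same $\gamma$ and $\Lambda$, such that

$$
\frac{d}{\gamma\nu\sqrt m}\le44\,\Big(2+\ln\frac{2\kappa(q+m)}m\Big)\,\frac{\mu_{\hat n+1}}s. \tag{10}
$$

It is either the REN of Algorithm 1 or the REN with zero weights and constant output $\mathbb Ey_t$.

*Proof.* See Appendix C. ∎

By Lemma 2, $\gamma\nu\sqrt m$ bounds the standard deviation of the output, so it is the natural scale for $d$. The balanced truncation bound holds for all finite-energy inputs, but contains $\sum_{j>\hat n}\mu_j$. This sum can approach $(n-\hat n)\mu_{\hat n+1}$. For noise inputs, (10) replaces the factor $n-\hat n$ by a logarithm that does not involve $n$.

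**Remark 2.**

- To preserve a certified rate $\bar\alpha<1$, apply the construction to $H(\zeta/\bar\alpha)$ and scale back. Scaling back is a Poisson average, so it cannot decrease margins or increase $\|\cdot\|_{(m)}$. Hence (10) holds with the $s,\kappa,\mu_j$ of the scaled block.
- Step 2 may change the feedthrough, so an acyclic REN may become implicit. If $\|F-\hat H\|_2\le s/8$, the original feedthrough can be restored. This leaves a margin of at least $s/4$ and does not increase $\|F-\hat H\|_2$.

## IV. ANALYTICAL EXAMPLES

Both examples use $\gamma=1$, $q=1$, and $\Lambda=1$.

**The margins in (7).** Take $\sigma(v)=v$, Gaussian white noise, and

$$
H=\begin{bmatrix}1-2t^2&t\\ t&0\end{bmatrix},\qquad F=H+\begin{bmatrix}\delta\zeta&0\\0&0\end{bmatrix}.
$$

Then $s=2t^2+O(t^4)$ and $\|H-F\|_{(1)}=\delta$. The two input-output maps are $1/2$ and $t^2/(2t^2-\delta\zeta)$. As $\delta\to0$, we have $\hat s\to s$ and $d\sim\nu\delta/(4t^2)$. Thus, as $t\to0$, the error approaches one half of the bound (7).

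**The factor $\sqrt\kappa$ in Theorem 3.** Let $0<t\le1/100$, $\rho=1-t^2$, and $h=t^2\zeta/(1-\rho\zeta)$. Then $\|h\|_\infty=1$ and $\|h\|_2^2=t^2/(2-t^2)$. Take $m=p=2$, a disconnected neuron, and the $u\to y$ block

$$
H_{yu}=\begin{bmatrix}1-3t^2&0\\0&0\end{bmatrix}+h\begin{bmatrix}0&t\\ t&1/10\end{bmatrix}.
$$

Entrywise comparison with $H_{yu}(1)$ gives $1-3t^2\le\|H_{yu}\|_\infty\le1-t^2$. Hence $t^2\le s\le3t^2$ and $\kappa=2/s$. Adding $10t^2h$ to the $(1,1)$ entry gives a model $\hat H$ of order one. Its error is $10t^2\|h\|_2$ in both norms, and it meets the condition of item 2.

Suppose that a certified model of order one has a $u\to y$ block $F$ with $\|F-H_{yu}\|_2\le t\|h\|_2/10$. The matrix $N_{ij}=\langle h,F_{ij}\rangle/\|h\|_2^2$ has rank at most one, with $N_{12},N_{21}\ge0.9t$ and $0<N_{22}\le0.11$. Therefore $N_{11}\ge7.3t^2$. Also $F_{11}(0)\ge1-3.1t^2$. Since $\langle h,f\rangle=t^2(f(\rho)-f(0))/\rho$ for stable $f$,

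$$
F_{11}(\rho)=F_{11}(0)+\frac{\rho N_{11}}{2-t^2}>1.
$$

This contradicts $\|F\|_\infty<1$, which the certificate implies. The two norms agree on $2\times2$ blocks. In either norm, every certified model of order one is therefore worse than $\hat H$ by a factor of at least $1/(100t)\ge\sqrt\kappa/150$.

## V. CONCLUSIONS

For RENs with a certified incremental gain and inputs satisfying Assumption 2, the $h_2$-error of the LTI block controls the mean-square output error after a bias correction. The optimal size-independent measure is a truncated $h_2$-norm. A certified reduced REN achieves an error bound with a single Hankel singular value.

The output bounds do not cover worst-case inputs or binary noise, and the number of neurons is not reduced. It remains open whether the logarithm in (10) is necessary, and whether (7) can be improved when the number of outputs is fixed.

## APPENDIX A: Proof of Theorem 2

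Assume $E\neq0$. The network uses its neurons to move noise power into the frequency bands where $E$ is large.

*Target bands.* Let $L$ be a multiple of 8. Divide the circle into equal arcs $I_j$ centered at $\zeta_j=e^{2\pi\mathrm ij/L}$, $j\in\mathbb Z_L$. Among the singular values of the matrices $E(\zeta_j)$, $0<j<L/2$, select the $mL/8$ largest, or all of them if there are fewer.

For each selected value, with right singular vector $\chi$, form a column equal to $\chi$ on $I_j$, to $\bar\chi$ on $I_{-j}$, and to zero elsewhere. These columns form a filter $\Psi$. Its nonzero columns are orthonormal at each frequency, so $\|\Psi\|_\infty\le1$.

Let $E_L$ equal $E(\zeta_j)$ on $I_j$ for $j\ne0,L/2$, and zero elsewhere. Each selected value occupies measure $2/L$, so

$$
\|E_L\Psi\|_2=\|E_L\|_{(m/4)}\ge\tfrac12\|E_L\|_{(m)}.
$$

Since $\|E_L-E\|_2\to0$, it follows that $\|E\Psi\|_2\ge\frac12\|E\|_{(m)}-o(1)$ as $L\to\infty$.

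*Source bands.* To each column with target index $j$, assign an input channel $i$ and a set

$$
\mathcal S=I_a\cup I_{-a}\cup I_{a+j}\cup I_{-a-j},
$$

so that sets on the same channel are disjoint. This can be done greedily, because each earlier assignment excludes at most 8 of the $mL$ pairs $(i,a)$.

Let the corresponding row of a filter $\Theta$ pass the band $\mathcal S$ of channel $i$. Then $\|\Theta\|_\infty\le1$. The components of $\Theta u$ are independent Gaussian processes, with spectral densities $1_{\mathcal S}$ and variances $|\mathcal S|\le4/L$.

If such a component has correlation sequence $\varrho_t$, its rectification has covariance $|\mathcal S|\sum_{k\ge1}a_k^2\varrho_t^k$. Here $a_k$ are the normalized Hermite coefficients of the ReLU, and $a_2^2=1/(4\pi)$. Every term has a nonnegative spectral density. On $I_j$, the term $k=2$ contributes

$$
\frac{1_{\mathcal S}*1_{\mathcal S}}{4\pi|\mathcal S|}\ge\frac{1_{I_{a+j}}*1_{I_{-a}}}{16\pi/L}\ge\frac1{32\pi},
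$$

and the same bound holds on $I_{-j}$. By independence,

$$
\operatorname{tr}\operatorname{Cov}\big(E\Psi\,\sigma(\Theta u)\big)_t\ge\frac{\|E\Psi\|_2^2}{32\pi}. \tag{11}
$$

*Realization.* Replace $\Theta$ and $\Psi$ by Fejér means. These are contractive and converge almost everywhere. By dominated convergence and the Lipschitz property of $\sigma$, the centered signal in (11) converges in mean square. Delays make both filters causal without changing its variance. With these filters, define

$$
w^1=\sigma(\tfrac12\Theta u),\qquad w^2=\sigma(\tfrac12\Psi w^1+\beta_0\mathbf 1),\qquad y=Ew^2 .
$$

The second REN is obtained by replacing $E$ with zero. All three couplings have peak gain at most $1/2$, so $\mathcal L\succeq I/2$ for both networks, and Lemma 1 applies.

The stationary output of the second REN is constant for any biases, so $d^2\ge\operatorname{tr}\operatorname{Cov}y_t$. As $\beta_0\to\infty$, the difference between $w^2$ and its pre-activation tends to zero in mean square. By (11), $d$ is then at least $\|E\|_{(m)}/(8\sqrt{32\pi})$, up to an arbitrarily small loss. Finally, $8\sqrt{32\pi}<90$. ∎

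## APPENDIX B: Proof of Theorem 3

Two auxiliary lemmas come first. Lemma 3 is a special case of the decomposition in [10], with an explicit constant.

**Lemma 3.** For $E\in\mathcal H_\infty$ and $t>0$, one has $E=E'+E''$ with $E',E''\in\mathcal H_\infty$,

$$
\|E'\|_\infty\le t,\qquad\|E''\|_2\le\sqrt2\,\|(|E|-tI)_+\|_2 .
$$

*Proof.* Put $\Xi=(|E|/t-I)_+$. Spectral factorization [15] gives $O$ with $O,O^{-1}\in\mathcal H_\infty$, $O^*O=(I+\Xi)^2$, $O(0)\succ0$, and $\ln\det O(0)=\int\ln\det(I+\Xi)$. Hence

$$
\operatorname{tr}(O(0)-I)\ge\ln\det O(0)\ge\int\operatorname{tr}(\Xi-\Xi^2/2),
$$

and therefore

$$
\|O-I\|_2^2=\int\operatorname{tr}(2\Xi+\Xi^2)-2\operatorname{tr}(O(0)-I)\le2\|\Xi\|_2^2 .
$$

Since $E^*E\preceq t^2O^*O$, the functions $E'=EO^{-1}$ and $E''=E'(O-I)$ satisfy the bounds. ∎

**Lemma 4.** Let $U^\top U=I$ and $\mathcal A(X)=\mathcal A_0+XU^\top+UX^*$, where $U$ and $\mathcal A_0=\mathcal A_0^\top$ are constant. Let $\mathcal K$ be a finite-dimensional space of stable transfer matrices that is invariant under $X\mapsto X(0)$, under $X\mapsto(X-X(0))/\zeta$, and under right multiplication by constant square matrices. Let $\Pi$ be the orthogonal projection onto $\mathcal K$.

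Suppose that $T\in\mathcal H_\infty$, $T(0)\in\mathcal K$, and $0\prec aI\preceq\mathcal A(T)\preceq bI$ almost everywhere. Then some $F\in\mathcal K$ satisfies $\mathcal A(F)\succeq0$ and

$$
\|F-\Pi T\|_2\le c\,\varepsilon,\qquad c:=1+\tfrac12\sqrt{b/a-1},\qquad\varepsilon:=\|T-\Pi T\|_2 .
$$

*Proof.* Steps 1 and 2 show that every continuous $\Omega\succeq0$ with real Fourier coefficients satisfies

$$
\langle\mathcal A(\Pi T),\Omega\rangle\ge-2c\,\varepsilon\|g\|_2,\qquad g:=\Pi(\Omega U). \tag{12}
$$

*Step 1: a cut-off that preserves the projection.* By Fejér approximation, assume that $\Omega=Z+Z^*$, where $Z$ is a polynomial in $\zeta$ and $Z(0)\succeq0$ is symmetric. For $\lambda>0$, define

$$
\varphi=(I+U^\top ZU/\lambda)^{-1},\qquad G=Z-ZU\varphi U^\top Z/\lambda,\qquad W=G^*U.
$$

Since $Z+Z^*\succeq0$ on the closed disk, $\varphi$ is analytic there and $\|I-\varphi\|_\infty\le1$. Direct multiplication gives

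$$
GU=ZU\varphi,\qquad U^\top G=\varphi U^\top Z,\qquad U^\top GU=\lambda(I-\varphi).
$$

The matrices $\Gamma=I-UU^\top G/\lambda$ and $\Gamma'=I-GUU^\top/\lambda$ satisfy $Z\Gamma=\Gamma'Z=G$. Expanding $\Gamma^*\Omega\Gamma\succeq0$ and $\Gamma'\Omega\Gamma'^*\succeq0$ yields

$$
G+G^*\succeq\tfrac2\lambda WW^*,\qquad G+G^*\succeq\tfrac2\lambda GU(GU)^*. \tag{13}
$$

Put $\omega=\operatorname{tr}Z(0)$, $V=Z(0)U$, and $R=\varphi(0)/\lambda$, so that $0\prec R\preceq I/\lambda$. Then $G(0)=Z(0)-VRV^\top$ and $\int W=\lambda VR$. Integrating the second inequality in (13) gives $\|GU\|_2^2\le\lambda\omega$.

Let $f=\Pi(ZU)$. The projection $\Pi$ acts separately on the constant and nonconstant parts of a function. Hence $g=f+f(0)$ and $\|f\|_2^2+\|f(0)\|_2^2\le\|g\|_2^2$.

By the invariance of $\mathcal K$, the space $\mathcal H_2\ominus\mathcal K$ is invariant under right multiplication by $\varphi$. Therefore

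$$
Y:=f+(ZU-f)\varphi=GU+f(I-\varphi)
$$

satisfies $\Pi Y=f$ and $\|Y\|_2\le\sqrt{\lambda\omega}+\|g\|_2$.

*Step 2: completing squares.* Put $T_1=T-T(0)$, $M=\mathcal A(T)-aI$, and $M_0=\int M$. Then $0\preceq M\preceq(b-a)I$ and $M=M_0+T_1U^\top+UT_1^*$. Since $\Pi T=T(0)+\Pi T_1$ and $\Pi Y=\Pi(ZU)$,

$$
\langle\mathcal A(\Pi T),\Omega\rangle=2a\omega+2\operatorname{tr}M_0Z(0)+2\langle T_1,Y\rangle-2\langle T-\Pi T,Y\rangle. \tag{14}
$$

For the first part of $Y$, (13) gives

$$
\begin{aligned}
2\operatorname{tr}M_0Z(0)+2\langle T_1,GU\rangle&=\langle M,G+G^*\rangle+2\operatorname{tr}RV^\top M_0V\\
&\ge\tfrac2\lambda\langle MW,W\rangle+2\operatorname{tr}RV^\top M_0V .
\end{aligned}
$$

For the second part, note that $W$ has only nonpositive frequencies and $T_1^*W$ has only negative ones. Thus

$$
2\langle T_1,f(I-\varphi)\rangle=\tfrac2\lambda\langle T_1U^\top W,f\rangle=\tfrac2\lambda\langle MW,f\rangle-2\operatorname{tr}RV^\top M_0f(0).
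$$

Completing the squares in $W$ and $V$ shows that the sum of the last two displays is at least

$$
-\tfrac1{2\lambda}\langle Mf,f\rangle-\tfrac12\operatorname{tr}Rf(0)^\top M_0f(0)\ge-\frac{b-a}{2\lambda}\|g\|_2^2 .
$$

Insert this in (14) and use $2a\omega-2\varepsilon\sqrt{\lambda\omega}\ge-\lambda\varepsilon^2/(2a)$ to obtain

$$
\langle\mathcal A(\Pi T),\Omega\rangle\ge-\frac{\lambda\varepsilon^2}{2a}-\frac{b-a}{2\lambda}\|g\|_2^2-2\varepsilon\|g\|_2 .
$$

Optimizing over $\lambda$ proves (12).

*Step 3: penalization.* For $k\ge1$, let $F_k$ minimize

$$
\|F-\Pi T\|_2^2+k\|\mathcal A(F)_-\|_2^2
$$

over $\mathcal K$, and put $\Omega=2k\mathcal A(F_k)_-$. The first-order condition is $F_k-\Pi T=\Pi(\Omega U)=g$. Hence

$$
0\ge\langle\mathcal A(F_k),\Omega\rangle=\langle\mathcal A(\Pi T),\Omega\rangle+2\|g\|_2^2,
$$

and (12) gives $\|F_k-\Pi T\|_2\le c\varepsilon$.

The constant $T(0)$ has zero penalty, because $\mathcal A(T(0))=\int\mathcal A(T)\succ0$. Comparison with it shows that $\|\mathcal A(F_k)_-\|_2\to0$. Any limit point of $(F_k)$ in the finite-dimensional space $\mathcal K$ has the required properties. ∎

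*Proof of Theorem 3.* Define the isometries $J(v,y)=(-y,-v,0)$ and $U(w,u)=(0,w,u)$. Then

$$
\mathcal L(X)-\tfrac s2I=\mathcal A(JX),\qquad\mathcal A_0=\operatorname{blkdiag}(I,2I,I)-\tfrac s2I.
$$

The space $\mathcal K=\{J(D'+\zeta\hat C(I-\zeta\hat A)^{-1}B')\}$, with $B'$ and $D'$ free, has the invariance properties of Lemma 4. In particular, the backward shift replaces $(B',D')$ by $(\hat AB',\hat CB')$.

Apply Lemma 3 to $E=H-\hat H$ with $t=s/8$, and set $T=J(H-E')=J(\hat H+E'')$. Subtracting $E'$ changes $\mathcal L(H)$ by at most $s/4$ in norm. Lemma 4 therefore applies with $a=s/4$ and $b=\kappa s-s/4$, for which $c\le2\sqrt\kappa$. It gives a feasible point $F$ of (8) with

$$
\|F-\hat H\|_2\le c\|(I-\Pi)JE''\|_2+\|\Pi JE''\|_2\le\sqrt{c^2+1}\,\|E''\|_2\le\sqrt{10\kappa}\,\eta .
$$

The feasible transfer functions form a closed set in a finite-dimensional space. A minimizer thus exists and satisfies (9), and Lemma 1 provides its certificate.

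Item 1 follows from $\eta\le\|E\|_2$. For item 2, let $\Phi$ be the spectral projector of $|E|$ onto $(t,\infty)$. If $\int\operatorname{tr}\Phi>m$, rescaling $\Phi$ gives $\|E\|_{(m)}^2>mt^2$, contrary to the hypothesis. So $\Phi$ is admissible in Definition 1, and $\eta\le\|E\|_{(m)}$. Now use (4) and (9). ∎

## APPENDIX C: Proof of Theorem 4

The following lemma is the matrix Riesz inequality, with Cotlar's classical argument (see [16]).

**Lemma 5.** Let $X$ be a bounded function with $r$ columns, and let $E$ be its part with strictly positive frequencies. If $k\ge2$ is a power of two, then $\|E\|_k\le k(2r)^{1/k}\|X\|_\infty$.

*Proof.* For a Hermitian trigonometric polynomial $S$ of mean zero, let $\tilde S$ be its conjugate function. The square of $S+\mathrm i\tilde S$ is analytic and vanishes at zero, so

$$
\tilde S^2=S^2+(S\tilde S+\tilde SS)^\sim .
$$

By Hölder's inequality, the best constants in $\|\tilde S\|_k\le c_k\|S\|_k$ satisfy $c_{2k}\le c_k+\sqrt{c_k^2+1}\le2c_k+1$. Since $c_2=1$, we get $c_k\le k-1$. This extends to bounded $S$ by approximation.

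Take $S=\left[\begin{smallmatrix}0&X_1\\X_1^*&0\end{smallmatrix}\right]$ with $X_1=X-\int X$. Then $\|S\|_k\le2(2r)^{1/k}\|X\|_\infty$, and $E$ is a corner of $(S+\mathrm i\tilde S)/2$. ∎

*Proof of Theorem 4.* The error $E=H-\hat H$ in Step 1 of Algorithm 1 has $E(0)=0$ and Hankel norm $\mu_{\hat n+1}$ [5]. By the matrix Nehari theorem [17], it is the strictly positive-frequency part of some $X$ with $\|X\|_\infty=\mu_{\hat n+1}$.

Put $\ell=2+\ln(2\kappa(q+m)/m)$. Choose a power of two $k$ with $\ell\le k<2\ell$, and let $\tau=k\mu_{\hat n+1}$. With $\mathrm e$ denoting Euler's number, Lemma 5 gives

$$
\|E\|_k^k\le2(q+m)\tau^k\le\frac m\kappa\,\tau^2(\mathrm e\tau)^{k-2}. \tag{15}
$$

Hölder's inequality in Definition 1 then yields

$$
\|E\|_{(m)}\le m^{1/2-1/k}\|E\|_k\le\mathrm e\sqrt m\,\tau .
$$

Suppose first that $\mathrm e\tau\le s/8$. The inequality $(x-t)_+^2\le x^k/t^{k-2}$, with $t=s/8$, and (15) give $\eta^2\le m\tau^2/\kappa$. By (4) and (9),

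$$
\|H-F\|_{(m)}\le(\mathrm e+\sqrt{10})\sqrt m\,\tau .
$$

Theorem 1 with $\hat s\ge s/2$ gives $d\le9\gamma\nu\sqrt m\,\tau/s$.

Suppose instead that $\mathrm e\tau>s/8$. The REN with zero weights and output $\mathbb Ey_t$ is certified. By Lemma 2, its error satisfies $d\le\gamma\nu\sqrt m\le8\mathrm e\,\gamma\nu\sqrt m\,\tau/s$.

In both cases (10) follows, because $\tau\le2\ell\mu_{\hat n+1}$ and $16\mathrm e<44$. ∎
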